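# When Can Information Alone End an Epidemic? A Cobweb Criterion and an Exact Eradication Exponent for Myopic Players with Private Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority that can neither mandate nor subsidize protection can still choose what each person learns about an epidemic. We study how fast private messages can eradicate an endemic SIS infection among $N$ myopic players. Degrees and continuously distributed protection costs are private and are redrawn at every decision, and extinction is announced. Let $b(m)$ be the steady prevalence when everyone believes the prevalence to be $m$, and let $-s$ be its slope at the endemic level. Apart from borderline cases, there are two regimes. If $b$ maps a closed interval of positive prevalences into its interior, every policy needs expected time $e^{\Theta(N)}$. If the iterates of $b$ instead escape to zero, the optimal expected time for players without recall is $N^{p+o(1)}$, where $p>1$ solves
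$$\max_{y>0}\frac{\sinh((p-1)y)}{\cosh(py)}=\frac1{\sqrt s}.$$
With perfect recall and a twice continuously differentiable transmission rate, the optimal time in the second regime lies between $N^{p-o(1)}$ and a quasi-polynomial.

## I. Introduction

A city can reopen safely once the infection is gone. Voluntary protection does not get it there, because people stop protecting themselves when infection becomes rare. Liu and Zhu [1] proposed *informational epidemic control* as a remedy: the authority eliminates the virus by designing signals. They gave sufficient conditions in a one-shot vaccination game with Gaussian signals about a reopening threshold. They left open the case in which players decide repeatedly and learn from their histories.

We ask when information alone can eliminate the virus in such a dynamic game, and how long it must take. Three difficulties arise. First, if the parameters are known, the authority has nothing to hide except the prevalence, whose natural fluctuations have size $N^{-1/2}$. Second, when costs differ across people, a small change of belief moves only a small part of the population. Third, Bayes' rule ties the states together. A message that alarms people when prevalence is low must also be sent when prevalence is high, and there it lowers the prevalence that made it credible.

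Our model is a finite-population counterpart of the epidemic in [1]. Players are myopic, protection covers one exposure, and degrees and costs are redrawn at each exposure. The answer depends on the *cobweb map* $b$, which sends a commonly held belief to the prevalence that it produces. We prove three results, all for an epidemic that starts at its endemic level and whose extinction is announced.

1. If $b$ has a trapping interval, every policy takes exponential time, with or without recall (Theorem 4). This can happen even when a mandate would succeed in logarithmic time.
2. If the iterates of $b$ escape to zero in a nondegenerate way, the optimal time without recall is $N^{p(s)+o(1)}$ (Theorems 5 and 7). The exponent depends only on the slope $-s$ of $b$ at the endemic level. It decreases from $\infty$ to $1$ as $s$ increases from $1$ to $\infty$.
3. For a $C^2$ transmission rate, perfect recall does not move the boundary between the regimes. In the escaping regime the optimal time is at most $\exp(O(\log^7N))$ (Theorem 8). We do not determine its exact order.

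Section II discusses earlier work, and Section III formulates the game. Section IV derives the limits that equilibrium places on every policy. Section V constructs the policies, and Section VI works out an example.

## II. Related Work

Geoffard and Philipson [2] and Bauch and Earn [3] showed that prevention which responds to prevalence obstructs eradication. In a finite population, a supercritical SIS epidemic does die out, but only after exponential time [4].

Bayesian persuasion [5] has been applied to warnings about severity [6] and to workplace attendance [7]. The closest papers are those of Hota, Satapathi and Maitra [8] and of Maitra, Hota and Paré [9]. They design signals about a player's own infection status in a deterministic SIS model with known prevalence, in order to lower the infection level. Here prevalence itself is hidden, all dynamic policies are allowed, and the objective is the extinction time.

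Several of our ideas have older sources. Chains of overlapping signals come from Rubinstein's email game [10], and Morris, Oyama and Takahashi [11] use them to design information in supermodular games. Guesnerie [12] connected cobweb stability with what rational players can deduce about a market. Koessler, Scarsini and Tomala [13] showed that correlation yields only mixtures of equilibria in complete-information nonatomic games with a convex cost potential. The quadratic case of our moment inequality is a dynamic relative of that fact. Our concentration estimate is a drift argument in the manner of Hajek [14]. The reduction of moment inequalities to two-point laws is classical.

## III. Formulation of the Game

There are $N$ players and dates $t=0,1,\dots$, with $N$ dates forming one unit of time. Let $n_t$ be the number of infected players, and let $x_t=n_t/N$.

At each date one uniformly chosen player is *active*. If she is infected, she recovers with probability $\gamma\in(0,1)$. If she is susceptible, she receives a message and privately draws a fresh, independent type $(d,\xi)$ from a fixed law. Here $d\in\{1,\dots,D\}$ is her degree and $\xi>0$ is her cost of protection, which is atomless given $d$. She is infected with probability $\lambda dx_t$ if she does not protect, and with probability $\beta\lambda dx_t$ if she does. We assume $\lambda D<1$ and $\beta\in(0,1)$. An infection costs $1$, and she minimizes the expected cost of the current decision.

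The authority commits to a *policy*, which is any randomized rule for choosing messages. It may use the entire past and the identity of the active player, but not her current type. The game ends, and the city reopens, at the first date $\tau$ with $n_\tau=0$. The eradication time is $T=\tau/N$.

A deciding player knows the policy, the date, her message and her type. She also knows that she is susceptible and that the game has not ended. *Without recall*, this is all she knows. *With recall*, she also remembers the dates of her turns and all her past messages, types, actions and health states.

Let $m_t$ be her posterior mean of $x_t$. She protects when $\xi<(1-\beta)\lambda dm_t$. Averaged over types, her infection probability is $x_tg(m_t)$, where
$$g(m)=\mathbb E\big[\lambda d\,\big(\beta+(1-\beta)\mathbf 1\{\xi>(1-\beta)\lambda dm\}\big)\big].$$
This *transmission rate* is continuous and nonincreasing, with values in $(0,1)$. Beliefs depend only on earlier play, and ties have probability zero. By induction on the date, each policy has a unique equilibrium outcome.

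Assume $g(0)>\gamma$, and define
$$b(m)=\big(1-\gamma/g(m)\big)^+.$$
This nonincreasing map has a unique fixed point $x^*\in(0,1)$, the endemic level. Initially $\lfloor x^*N\rfloor$ randomly chosen players are infected. We write $g^*=g(x^*)$, assume that $g$ is differentiable at $x^*$, and set
$$s=-b'(x^*)=(1-x^*)\,|g'(x^*)|/g^*.$$
Thus $s$ is the prevalence elasticity of transmission divided by the odds $x^*/(1-x^*)$.

The game is **trapped** if there are $0<l<h<1$ with $b(l)<h$ and $b(h)>l$. It is **escaping** if
$$b(b(l))<l\ \text{ for all } l\in(0,x^*),\qquad s>1,\qquad g(b(0))<\gamma. \tag{1}$$

These cases leave out only borderline games. Indeed, if $b(b(l))>l$ for some $l\in(0,x^*)$, then any $h$ slightly above $b(l)$ gives a trap. Otherwise $b(b(l))\le l$ on $(0,x^*)$. Letting $l\to x^*$ and $l\to0$ then gives $s\ge1$ and $g(b(0))\le\gamma$. So an untrapped game satisfies (1) with weak inequalities.

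In an escaping game, the even iterates of any $l<x^*$ decrease to $0$, and the odd iterates tend to $b(0)$. Since $b(m)<x^*$ for $m>x^*$, the orbit of every point other than $x^*$ enters the open set $\{g<\gamma\}$.

For $p\ge1$, let
$$\nu(p)=\max_{y\ge0}\left(\frac{\sinh((p-1)y)}{\cosh(py)}\right)^2.$$
The ratio equals $\tanh(py)\cosh y-\sinh y$. For $y>0$ it increases strictly from $0$ to $e^{-y}$ as $p$ goes from $1$ to $\infty$. Hence $\nu$ is a continuous increasing bijection from $[1,\infty)$ onto $[0,1)$. Define
$$p(s)=\nu^{-1}(1/s)\ \text{ for } s>1,\qquad p(s)=\infty\ \text{ for } s\le1.$$

Throughout, $N$ is large, and $c,C$ denote positive constants independent of $N$.

## IV. Equilibrium Analysis

The results of this section hold for every policy, with or without recall.

### A. Incentive Analysis

Let $S_t$ indicate that $t<\tau$ and the active player is susceptible. Write $\mathbb E'[F]=\mathbb E[F(x_t);\,t<\tau]$. Since the active player is uniform,
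$$\mathbb E[S_tF(x_t)]=\mathbb E'[(1-x)F]. \tag{2}$$
For a test function $\psi$, define
$$\Xi_t(\psi)=\mathbb E[S_t\,\psi(x_t)\,g(m_t)]-\gamma\,\mathbb E'[\psi].$$
This is the expected growth rate of the epidemic, weighted by $\psi$. When $\psi$ has the sign of $x-x^*$, it measures how strongly the policy pushes prevalence away from $x^*$.

**Proposition 1.** *If $0<l<h<1$ and $x-h\le\psi(x)\le x-l$ on $[0,1]$, then*
$$\Xi_t(\psi)\le\mathbb E'\big[\psi^+\,((1-x)g(l)-\gamma)-\psi^-\,((1-x)g(h)-\gamma)\big].$$

*Proof.* Let $\bar m_t$ be the point of $[l,h]$ nearest to $m_t$. If $m_t>h$, the player's posterior mean of $\psi(x_t)$ is at least $m_t-h>0$, and $g(m_t)\le g(\bar m_t)$. If $m_t<l$, that mean is negative, and $g(m_t)\ge g(\bar m_t)$. So replacing $m_t$ by $\bar m_t$ does not decrease $\Xi_t(\psi)$. Now use $g(h)\le g(\bar m_t)\le g(l)$ and (2). ∎

The next inequality produces the exponent. For $u>0$ and $\rho>1$, put
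$$Q_p(u,\rho)=\frac{(u-\rho)(\rho^{2p-1}-u)}{(u+1)(u+\rho^{2p})}=\frac{\rho+\rho^{2p-1}-v}{1+\rho^{2p}+v},\qquad v=u+\frac{\rho^{2p}}u.$$
The last fraction decreases in $v$, so it is largest at $u=\rho^p$. Substituting $\rho=e^{2y}$ gives
$$\max_{u,\rho}Q_p(u,\rho)=\nu(p). \tag{3}$$

**Proposition 2.** *Let $1<p<p(s)$, and write $z=x-x^*$. There are $r\in(0,1)$ and $c>0$ such that $\psi(x)=z\min(|z|,r)^{2p-2}$ satisfies $\Xi_t(\psi)\le-c\,\mathbb E'[z\psi]$ for all $t$.*

*Proof.* Since $(1-x)g^*-\gamma=-g^*z$,
$$\Xi_t(\psi)=\mathbb E[S_t\psi(x_t)(g(m_t)-g^*)]-g^*\mathbb E'[z\psi].$$
We condition on the player's information and use (2). It then suffices to prove
$$(g(m)-g^*)\,\mathbb E\psi(X)\le(1-c)\,g^*\,\mathbb E\frac{Z\psi(X)}{1-X} \tag{4}$$
for every finitely supported $X\in[0,1)$ with mean $m$, where $Z=X-x^*$. Such a law is a mixture of laws with mean $m$ and at most two atoms. For fixed $m$, (4) is linear in the law, so we may assume that $X$ takes at most two values.

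We may also assume that the left side of (4) is positive. Then $\mathbb EZ$ and $\mathbb E\psi(X)$ have opposite signs. Hence $Z$ takes two values $\pm a$ and $\mp\rho a$, with $a,\rho>0$ and odds $u:1$, where the first value has the sign of $\mathbb EZ$.

Put $w(a)=\min(a,r)^{2p-2}$. The sign conditions say that $\rho<u<\rho\,w(\rho a)/w(a)$. Therefore $\rho>1$ and $|\mathbb EZ|<a<r$. Moreover, $w(\rho a)/w(a)=\rho^{2p'-2}$ for some $p'\in(1,p]$. A direct computation and (3) give
$$Q:=\frac{|\mathbb EZ|\,|\mathbb E\psi(X)|}{\mathbb E[Z\psi(X)]}=Q_{p'}(u,\rho)\le\min\{\nu(p),1/\rho\}.$$

Choose $\varepsilon\in(0,1)$ with $(s+\varepsilon)(1+\varepsilon)\nu(p)<1$. For small $r$, differentiability at $x^*$ bounds the left side of (4) by
$$(s+\varepsilon)\,Q\,g^*\,\mathbb E[Z\psi(X)]/(1-x^*).$$
Let $R=2(s+1)/(1-x^*)$. If $\rho\ge R$, this bound is at most $g^*\mathbb E[Z\psi(X)]/2$, which gives (4). If $\rho<R$, then $|Z|\le Rr$. For small $r$ we then have $1/(1-x^*)\le(1+\varepsilon)/(1-X)$, and (4) follows from the choice of $\varepsilon$. ∎

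For $p=1$, the left side of (4) is never positive, so messages cannot amplify the second moment of the fluctuations. Proposition 2 extends this obstruction to all orders below $2p(s)$.

### B. Lower Bounds on the Eradication Time

The following lemma turns a bound on $\Xi_t$ into a bound on time.

**Lemma 3.** *Fix $c_0\in(0,x^*/2)$. Let $\psi:[0,1]\to[-1,1]$ be nondecreasing and $C$-Lipschitz, and suppose that $\Xi_t(\psi)\le-\mathbb E'[\Gamma]$ for all $t$. The functions $\psi$ and $\Gamma$ may depend on $N$. Assume that $\psi\le-c_0$ and $\Gamma\ge c_0$ on $[0,c_0]$, that $\psi(x_0)\to0$, and that, for some $\varepsilon_N>0$,*
$$2\big[\psi(x)-\psi(x-\tfrac1N)\big]+\frac{2|\psi(x)|}{c_0N}-\Gamma(x)\le\varepsilon_N\quad\text{on }[c_0,1]. \tag{5}$$
*Then $\mathbb ET\ge1/(8\varepsilon_N)$.*

*Proof.* Define $V$ by $V(n+1)-V(n)=\psi(n/N)/n$ for $n\ge1$, with $V(0)=V(1)$ and $\min V=0$. Then
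$$N\,\mathbb E[V(n_{t+1})-V(n_t)]=\Xi_t(\psi)+\gamma\,\mathbb E[e(n_t);\,t<\tau].$$
Here $e(1)=\psi(1/N)$ and, for $n\ge2$ and $x=n/N$,
$$e(n)=\psi(x)-\psi(x-\tfrac1N)-\frac{\psi(x-\frac1N)}{n-1}.$$
By (5), $\gamma e-\Gamma\le\varepsilon_N$ for $n>c_0N$. For a large constant $\bar n$, we have $\gamma e-\Gamma\le0$ when $\bar n<n\le c_0N$, and $\gamma e-\Gamma\le2$ when $n\le\bar n$.

To handle the last range, let $W(n)=0$ for $n\ge\bar n$. Define its increments $w_n=W(n+1)-W(n)$ by $\gamma w_{n-1}=w_n+2$ for $1\le n\le\bar n$. Then $W$ is bounded. An infection has probability at most $n/N$, so the drift of $W$ is at most $-2/N$ for $1\le n\le\bar n$. It is zero elsewhere. Hence $U=V+W$ satisfies
$$\mathbb EU(n_t)\le U(n_0)+t\varepsilon_N/N.$$

For $n\le\bar n$ we have $V(n)\ge c\log N$. Thus $U\ge0$ everywhere and $U(0)\ge1$. Monotonicity of $\psi$ gives $U(n_0)\le C|\psi(x_0)|$. So $\mathbb P(\tau\le t)\le o(1)+t\varepsilon_N/N$, and $T>1/(4\varepsilon_N)$ with probability at least $1/2$. ∎

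**Theorem 4.** *In a trapped game, every policy satisfies $e^{cN}\le\mathbb ET\le e^{CN}$, with or without recall.*

*Proof.* From any state $n$, the next $n$ dates are all recoveries with probability $\gamma^nn!/N^n\ge(\gamma/e)^N$. This proves the upper bound.

Let $(l,h)$ be a trap. Monotonicity of $b$ gives $l<b(h)\le x^*\le b(l)<h$. Choose $\delta>0$ with $b(l)<h-3\delta$ and $b(h)>l+3\delta$. For a small constant $\varepsilon>0$, put
$$\varphi(v)=\frac{\log(1+e^{\varepsilon Nv})}{\varepsilon N},\qquad\psi(x)=\varphi(x-h+\delta)-\varphi(l+\delta-x).$$
Since $v^+\le\varphi(v)\le v^++\delta$, we have $x-h\le\psi\le x-l$.

Let $\omega=e^{-\varepsilon\delta N}$. At every $x$, one of the two terms of $\psi$ is at most $\omega$ in absolute value. On $[l+2\delta,h-2\delta]$, which contains $x_0$, both are. Above this interval, $\psi>0$ and $(1-x)g(l)-\gamma\le-\gamma\delta$. Below it, $\psi<0$ and $(1-x)g(h)-\gamma\ge\gamma\delta$. By Proposition 1, we may take $\Gamma=\gamma\delta|\psi|-2\omega$.

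Finally, $0\le\varphi'\le\varepsilon N\varphi$, so
$$\psi(x)-\psi(x-\tfrac1N)\le(e^\varepsilon-1)(|\psi(x)|+2\omega).$$
If $2(e^\varepsilon-1)<\gamma\delta$, then (5) holds with $\varepsilon_N=C\omega$, and Lemma 3 applies. ∎

**Theorem 5.** *For each $p\in(1,p(s))$ there is $c>0$ such that every policy satisfies $\mathbb ET\ge cN^p$, with or without recall.*

*Proof.* Take $\psi=z\,w(|z|)$ from Proposition 2, where $w(a)=\min(a,r)^{2p-2}$, and take $\Gamma=cz^2w(|z|)$. The left side of (5) is at most
$$CN^{-1}w(|z|+1/N)-cz^2w(|z|).$$
This is negative once $|z|$ exceeds a large multiple of $N^{-1/2}$. Otherwise it is $O(N^{-p})$. Apply Lemma 3. ∎

## V. Informational Epidemic Control

### A. Preliminary Estimates

Write $x_tH_t$ for the probability of an infection at date $t$, given the past and the authority's earlier random choices. If susceptible players have average transmission rate $G$, then $H_t=(1-x_t)G$.

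**Lemma 6.** *Fix $a_0>0$. Start from any $x_0\ge a_0$, let $a\in[a_0,1)$, and let $\sigma$ be a stopping time. Suppose that $H_t-\gamma\ge\gamma(a-x_t)$ whenever $t<\sigma$ and $0<x_t\le a$. Then, for $t\le N^2$ and $v\ge0$,*
$$\mathbb P\big(t\le\sigma,\ a-x_t>(a-x_0)^+e^{-ct/N}+v\big)\le Ce^{-cNv^2}.$$
*The mirror bound on $x_t-a$ holds if $H_t-\gamma\le\gamma(a-x_t)$ whenever $t<\sigma$ and $x_t\ge a$. The constants depend only on $a_0$ and a lower bound on $\gamma$.*

*Proof.* Let $c_1=\gamma a_0/2$. Let $\sigma'$ be the earlier of $\sigma$ and the first date with $x_t<a_0/2$. Put
$$u_t=\big(a-x_t-(a-x_0)^+(1-c_1/N)^t\big)^+,\qquad F_t=e^{\varepsilon Nu_t^2}.$$
Let $\Delta_t$ be the increment of the expression inside the outer positive part. Then $|\Delta_t|\le2/N$ and $u_{t+1}^2\le u_t^2+2u_t\Delta_t+\Delta_t^2$. Before $\sigma'$, the hypothesis gives $\mathbb E_t[u_t\Delta_t]\le-c_1u_t^2/N$. For a small constant $\varepsilon$, Hoeffding's lemma yields
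$$\mathbb E_tF_{t+1}\le F_t\exp(-\varepsilon c_1u_t^2+4\varepsilon/N)\le(1-\varepsilon/N)F_t+C/N.$$
The last step follows by separating the cases $c_1Nu_t^2\ge6$ and $c_1Nu_t^2<6$.

Hence $\mathbb E[F_t;\,t\le\sigma']\le C$. Since $x_t<a_0/2$ forces $u_t>a_0/2$, this happens by date $\min(\sigma,N^2)$ with probability at most $CN^2e^{-cN}$. Markov's inequality finishes the proof. The mirror case is the same, without the extra stopping. ∎

The two hypotheses of the lemma follow from $G\ge\gamma/(1-a)$ and $G\le\gamma/(1-a)$, respectively. We work in stages of $L=\lceil CN\log N\rceil$ dates, with $C$ large. In particular, $e^{-cL/(2N)}\le1/N$. We also use three elementary facts.

**Change of measure.** Let $\widetilde{\mathbb P}$ be the law obtained by replacing $\gamma$ with $\tilde\gamma$ on $W$ given dates, keeping the policy and the players' strategies fixed. The Cauchy–Schwarz inequality, applied to the likelihood ratio, gives
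$$\mathbb P(E)\ge\widetilde{\mathbb P}(E)^2\exp\big(-CW(\tilde\gamma-\gamma)^2\big). \tag{6}$$

**Restart.** To *disclose* means to report $x_t$ truthfully, using messages reserved for that purpose. Under disclosure, $n_t$ is a birth–death chain whose jumps are uniformly biased upward below any fixed $a_0<x^*$. Each level $n<a_0N$ is visited $O(1)$ times in expectation before $a_0$ is reached, and a visit lasts $O(N/n)$ dates on average. So $x_t\ge a_0$ or extinction occurs within $O(N\log N)$ expected dates.

**Final stage.** If $H_t\le\gamma-c$ throughout a stage, then $\mathbb En_t$ falls by a factor $1-c/N$ or better at each date. The epidemic then ends in that stage with probability $1-o(1)$.

### B. The Optimal Exponent

The authority secretly selects one of a ladder of scenarios. Their prevalences alternate around $x^*$ with growing amplitude. Each scenario is sustained by a message that the preceding, more likely scenario makes credible. Natural fluctuations support the bottom of the ladder.

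**Theorem 7.** *In an escaping game without recall, the infimum of $\mathbb ET$ over all policies is $N^{p(s)+o(1)}$.*

*Proof.* By Theorem 5, it suffices to achieve $N^{p+o(1)}$ for each fixed $p>p(s)$.

*Step 1: the ladder near $x^*$.* By (3), there are $\rho>1$ and $u=\rho^p$ with $Q_p(u,\rho)>1/s$. Put $\theta=u/(u+\rho^{2p})$, and define $\kappa>0$ by
$$s\kappa\big((1-\theta)/\rho-\theta\big)=1. \tag{7}$$
The inequality $Q_p(u,\rho)>1/s$ says that $\kappa<(u-\rho)/(u+1)$. Equivalently,
$$\theta(1-\kappa)>(1-\theta)\rho^{-2p}(\rho+\kappa). \tag{8}$$

Let $r>0$ be a small constant, and let $A=\log\log N$. Choose an even integer $K$ such that $\delta=r\rho^{-K}$ satisfies $A\le\delta\sqrt N<\rho^2A$. For $0\le k\le K$, define target prevalences and target beliefs by
$$y_k=x^*+\delta(-\rho)^k,\qquad\mu_k=x^*+\kappa\delta(-\rho)^k.$$
For $k\ge1$, define $\theta_k$ and $\phi_k$ by
$$\frac\gamma{1-y_k}=\theta_kg(\mu_k)+(1-\theta_k)g(\mu_{k-1}), \tag{9}$$
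$$\phi_k(x)=(-1)^k(1-x)(x-\mu_k).$$
By (7) and differentiability at $x^*$, we have $\theta_k\to\theta$ as $r\to0$, uniformly in $k\le K$ and $N$.

Set $\pi_{k+1}=\rho^{-2p}\pi_k$ for $1\le k<K$, with $\pi_1$ to be chosen. For small $r$, we have $\theta_k\in(0,1)$, and (8) gives
$$\theta_k\pi_k\phi_k(y_k)+(1-\theta_{k+1})\pi_{k+1}\phi_k(y_{k+1})\ge c\,\pi_k|y_k-x^*|\qquad(1\le k<K). \tag{10}$$

*Step 2: the rest of the ladder.* For $k\ge K$, choose $\mu_{k+1}$ and $y_{k+1}$ so that $x^*,\mu_{k+1},y_{k+1},b(\mu_k)$ are in strictly monotone order. Stop at the first index $M\ge K$ with $g(\mu_M)<\gamma$.

The orbit of $\mu_K=x^*+\kappa r$ enters $\{g<\gamma\}$. By continuity, the construction therefore stops if each $\mu_{k+1}$ is close enough to $b(\mu_k)$. These finitely many choices do not depend on $N$. Equation (9) again defines $\theta_k\in(0,1)$ for $K<k\le M$. Put
$$\pi_{k+1}=\tfrac12\theta_k\pi_k\phi_k(y_k)\qquad(K\le k\le M). \tag{11}$$
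Summing geometric series gives
$$\sum_{k=1}^{M+1}\pi_k\le C\pi_1,\qquad\sum_{k=1}^M\pi_k|y_k-x^*|\le C\pi_1\delta,\qquad\pi_{M+1}\ge c\,\pi_1\delta^{2p}. \tag{12}$$

*Step 3: the policy.* Fix a constant $a_0>0$ below half of every $y_k$. The authority discloses until $x_t\ge a_0$, runs a block of $(M+2)L$ dates, and repeats. Every message in a block states the block's starting date and starting prevalence. We condition on these and count dates from the start of the block.

The authority secretly draws scenario $k\in\{1,\dots,M+1\}$ with probability $\pi_k$, and scenario $0$ otherwise. Besides disclosure, it uses labels $0,1,\dots,M$ and $*$. Label $j$ is intended to induce the belief $\mu_j$, where $\mu_*=x^*$.

In scenario $k\in\{1,\dots,M\}$, it acts as follows.

- Before date $kL$, it discloses.
- On $[kL,(k+1)L)$, it mixes labels $k-1$ and $*$ so that the intended average transmission rate is $\gamma/(1-y_k)$. By (9), the weight on label $k-1$ is at most $1-\theta_k$.
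- From $(k+1)L$ on, it sends label $k$ with probability $\theta_k$, and label $k-1$ otherwise. The intended rate is unchanged.

In scenario $M+1$, it discloses before $(M+1)L$ and then sends label $M$.

In scenario $0$, it discloses, except that at each date $t\ge L$ it sends each label $j$ with a probability $q_j(t)$ on one of the events
$$E^+=\{x^*+2\delta\le x_t\le(1+x^*)/2\},\qquad E^-=\{x^*/2\le x_t\le x^*-2\delta\}.$$
We choose these probabilities by induction on $t$, so that every label induces exactly its intended belief and
$$\sum_jq_j(t)\le1,\qquad\sum_jq_j(t)\,|g(\mu_j)-g^*|\le N^{-1/2}. \tag{13}$$
Fix $t\ge L$, and assume that this has been done at all earlier dates.

*Step 4: the law of $x_t$.* In scenario $0$, (13) puts the average rate within $N^{-1/2}$ of the interval between $g(x)$ and $g^*$. Apply Lemma 6 with $a=x^*\pm CN^{-1/2}$. From date $L/2$ to date $t$, the variable $\sqrt N|x-x^*|$ has uniformly Gaussian tails.

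For $x\le a:=x^*+3\delta$, the average rate is at least $g^*-C\delta$. On the last $W=\lceil C'N\rceil$ dates before $t$, replace $\gamma$ by
$$\tilde\gamma=(g^*-C\delta)(1-a)=\gamma+O(\delta).$$
At date $t-W$, we have $|x-x^*|\le\delta$ with probability $1-o(1)$. For a large constant $C'$, Lemma 6 then gives $\widetilde{\mathbb P}(x_t\ge x^*+2\delta)\ge1/2$. The other side is symmetric. By (6) and the tail bound, each of $E^\pm$ has probability at least
$$P_0:=e^{-CA^2}=N^{-o(1)}$$
in scenario $0$. This constant $C$ does not depend on $\pi_1$. We take $\pi_1=P_0/A^2$, so scenario $0$ has probability at least $1/2$.

In scenario $k\in\{1,\dots,M\}$, apply Lemma 6 with $a=x^*$ before $kL$ and with $a=y_k$ afterward. For $t\ge kL$, the expected distance from $x_t$ to the segment between $x^*$ and $y_k$ is $O(N^{-1/2})$. For $t\ge(k+1)L$, we have $\mathbb E|x_t-y_k|=O(N^{-1/2})$. Extinction has exponentially small probability. All these bounds are uniform in $k$.

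*Step 5: balancing the beliefs.* The label can be drawn before the active player is chosen. Thus label $j$ induces belief $\mu_j$ exactly when
$$\mathbb E\big[(1-x_t)(x_t-\mu_j);\ x_t>0,\ \text{label } j\big]=0. \tag{14}$$
Let $\chi_j$ be the contribution of scenarios $1,\dots,M+1$ to the left side.

A label $k\in\{1,\dots,M\}$ is used in scenarios $k$ and $k+1$ only, and only from date $(k+1)L$. Consider such a date. For $k<K$ and small $r$, the minimum of $\phi_k$ between $x^*$ and $y_{k+1}$ is $\phi_k(y_{k+1})<0$. Step 4 and (10) give
$$(-1)^k\chi_k\ge\pi_k\big(c|y_k-x^*|-CN^{-1/2}\big)>0.$$
For $k\ge K$, the same sign follows from (11) and $|\phi_k|\le1$. In both cases $|\chi_k|\le C\pi_k|y_k-x^*|$.

Scenario $0$ uses $E^-$ for even $k$ and $E^+$ for odd $k$. On that event, $\phi_k\le-c|y_k-x^*|$. So some $q_k(t)\le C\pi_k/P_0$ cancels $\chi_k$ in (14).

For $j\in\{0,*\}$, Step 4 and (12) give $|\chi_j|\le C\pi_1\delta$. The integrand in (14) is at least $c\delta$ on $E^+$ and at most $-c\delta$ on $E^-$. Whatever the sign of $\chi_j$, it is cancelled with some $q_j(t)\le C\pi_1/P_0$.

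Since $|g(\mu)-g^*|\le C|\mu-x^*|$, the two sums in (13) are at most $C/A^2$ and $C\delta/A^2$. Thus (13) holds, and the induction is complete.

*Step 6: the time.* The last stage of scenario $M+1$ has rate $g(\mu_M)<\gamma$. Each block therefore ends the epidemic with probability at least $\pi_{M+1}/2\ge N^{-p-o(1)}$. A block and its restart take expected time $O(\log^2N)$. Hence $\mathbb ET\le N^{p+o(1)}$. ∎

The two bounds match because adjacent rungs of the ladder reproduce the extremal two-point law of Proposition 2. The global shape of $b$ decides whether the ladder can be completed, but it does not affect the exponent.

### C. Players with Recall

A player with recall could learn the scenario from her messages and infections. We prevent this by making each rung far less likely than the preceding one.

**Theorem 8.** *In an escaping game with recall and $g\in C^2[0,1]$, some policy achieves $\mathbb ET\le\exp(C\log^7N)$.*

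*Proof.* Put $\eta=(\log N)^2/\sqrt N$ and $\varepsilon=\gamma\eta/12$.

*Step 1: a chain of intervals.* Choose $w_0<b(0)$ with $g(w_0)<\gamma$. Then choose $w_{j+1}\in(0,w_0)$ with $b(w_{j+1})=w_j$. Since $w_2<w_0$, the even terms decrease and the odd terms increase. By (1), both subsequences converge to $x^*$. Since $b$ is $C^2$ near $x^*$ and $s>1$, we get $|w_j-x^*|\le Cs^{-j}$.

Within distance $s^{-j}$ of $w_{j+1}$, the map $b$ has a Lipschitz constant $\Lambda_j\in[s,\,s+Cs^{-j}]$. For a small constant $R>0$, put
$$r_j=\frac R{\Lambda_0\cdots\Lambda_{j-1}}-\frac{3\eta}{s-1}.$$
The first term has order $s^{-j}$, and $\Lambda_jr_{j+1}\le r_j-3\eta$. Let $M=O(\log N)$ be the last index with $r_M\ge10\eta$. Then $w:=w_M$ satisfies $w=x^*+O(\eta)$.

For $0\le k\le M$, let $B_k$ be the closed interval with center $w_{M-k}$ and radius $r_{M-k}$. Let $I_0=[w-4\eta,w+4\eta]$. For $k\ge1$, let $I_k$ be the $\eta$-neighborhood of $b(B_{k-1})$. Each $B_k$ contains the $\eta$-neighborhood of $I_k$. For small $R$, all the $B_k$ lie in $[2a_0,1)$ with $a_0=w_1/4$, and $g\le\gamma-c$ on $B_M$.

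*Step 2: the policy.* The authority discloses until $|x_t-w|\le\eta$, runs a block of at most $(M+1)L$ dates, and repeats. At the start of a block, all players are unranked. A message states the block's starting date and the player's rank. Unranked players are also told $x_t$.

At each date $kL$ of the block, for $k=0,\dots,M$, the authority secretly tosses a coin, provided that it has not already stopped.

- With probability $q=\exp(-C_1\log^6N)$, it *advances*, and everyone receives rank $k$.
- Otherwise it *stops at $k$*. Only a uniformly chosen set of $\lceil\varepsilon N\rceil$ players receives rank $k$. From then on, the block is cut short as soon as $x_t\notin I_k$.

Let $J=\lceil C_2\log^2N\rceil$, with $C_2$ large. A given set of $\lceil\varepsilon N\rceil$ players takes $J\lceil\varepsilon N\rceil$ or more turns in a block with probability at most $e^{-J\lceil\varepsilon N\rceil}$. By a union bound over such sets, fewer than $\varepsilon N$ players reach $J$ turns, except with probability $e^{-\varepsilon N}$.

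We prove the following claim by induction on $k$: *a deciding player of rank $k$, at one of her first $J$ turns in the block, has belief in $B_k$.* All estimates below are conditional on the entire history before the block, and are uniform in that history.

*Step 3: the epidemic after stopping at $k$.* Call a path *bad* if the block is cut short or $x_t$ falls below $a_0$.

Let $k\ge1$, and condition on stopping at $k$. Nearly everyone has rank $j$ on $[jL,(j+1)L)$ for $j<k-1$, and rank $k-1$ from $(k-1)L$ on. Consider the period of rank $j$, up to the time when $\varepsilon N$ players have reached $J$ turns. By induction, all but $3\varepsilon N$ players would have belief in $B_j$ if called to decide.

Thus $H_t$ is within $3\varepsilon$ of $(1-x_t)g(B_j)$. The two halves of Lemma 6 apply with $a$ at distance $\eta/4$ outside the two ends of $b(B_j)$. Applying them period by period with $v=\eta/4$ shows that a bad path has probability at most $e^{-c\log^4N}$.

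For $k=0$, replace $\gamma$ by $\tilde\gamma=(1-w)g(w)=\gamma+O(\eta)$ throughout the block. Nearly everyone is told $x_t$. Lemma 6 with $a=w\pm\eta$ gives the same bound under $\widetilde{\mathbb P}$.

*Step 4: the posterior.* A player can hold rank $k$ in two ways. Either the authority stopped at $k$ and selected her, which we call event $\mathcal A$, or it advanced at $k$, which we call event $\mathcal B$. The prior odds of $\mathcal B$ to $\mathcal A$ are at most $2q/\varepsilon$.

Condition on the dates of her turns so far and on her types at those turns. These are independent of the coins and of the selected set. Her turn dates have probability at least $e^{-O(J\log N)}$. Changing her types changes the probability of each of her health transitions by at most a constant factor, because $\beta>0$ and $\lambda D<1$. Nothing else depends directly on her types. So, given $\mathcal A$ and this conditioning, a path that is bad by the current date has probability at most
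$$\varepsilon^{-1}e^{O(J\log N)}e^{-c\log^4N}\le e^{-c'\log^4N}.$$

While the path is not bad, each possible outcome of each of her turns has conditional probability at least a constant $c_2>0$. Under $\mathcal A$, her ranks also follow the only sequence compatible with her present rank. Conditioning turn by turn, her observed record has probability at least
$$c_2^J-(J+1)e^{-c'\log^4N}\ge c_2^J/2$$
under $\mathcal A$. For $k=0$, this bound holds under $\widetilde{\mathbb P}$, and (6) converts it into the bound $\exp(-C\log^6N)$ under $\mathbb P$.

These bounds do not depend on $q$. For large $C_1$, her posterior probability of $\mathcal B$ is therefore at most $\eta$. Under $\mathcal A$, the block is still running only if $x_t\in I_k$. Her belief is thus within $\eta$ of $I_k$, which proves the claim.

*Step 5: the time.* With probability $q^{M+1}\ge\exp(-C\log^7N)$, the authority always advances. By the claim, the last stage then has $H_t\le\gamma-c/2$ unless $\varepsilon N$ players reach $J$ turns. It therefore ends the epidemic with probability $1-o(1)$.

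Between blocks, a restart brings $x_t$ to at least $a_0$ or to zero. From any $x_t\ge a_0$, the change of measure in Step 3 shows that disclosure reaches $|x_t-w|\le\eta$ within one stage with probability at least $\exp(-C\log^6N)$. The expected wait between blocks is thus at most $\exp(C\log^6N)$, and the theorem follows. ∎

## VI. Numerical Illustration

The results can be evaluated in closed form. Take $\gamma=1/4$, $x^*=1/20$ and
$$g(m)=\frac\gamma{1-x^*+s(m-x^*)},\qquad0<s\le8.$$
This rate arises with the single degree $d=1$, with $\lambda=g(0)$ and $\beta=1/20$, and with a suitable cost distribution. Its cobweb map is $b(m)=(x^*-s(m-x^*))^+$. The game is trapped for $s<1$ and escaping for $s>1$.

With $v=\sinh y$,
$$\frac{\sinh y}{\cosh2y}=\frac v{1+2v^2},\qquad\frac{\sinh2y}{\cosh3y}=\frac{2v}{1+4v^2}.$$
Maximizing over $v$ gives $\nu(2)=1/8$ and $\nu(3)=1/4$.

| Slope $s$ | Optimal expected time without recall |
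|---|---|
| $s<1$ | $e^{\Theta(N)}$ |
| $s=4$ | $N^{3+o(1)}$ |
| $s=8$ | $N^{2+o(1)}$ |

All three populations have the same endemic prevalence. In each of them, full disclosure takes exponential time, and a mandate takes time $O(\log N)$.

It is also not enough that people would stop the epidemic if they feared its uncontrolled level. Take any escaping game and flatten $g$ in a small neighborhood of $x^*$, so that $s<1$. The inequality $g(b(0))<\gamma$ still holds, but the game is now trapped.

## VII. Conclusion

For myopic players with private, redrawn types, and outside borderline cases, the cobweb map decides whether messages can eradicate an endemic infection in subexponential time. Without recall, its slope determines the exact polynomial exponent. A strong response of protection to prevalence is usually viewed as an obstacle to eradication. Here it is the resource that makes informational control possible.

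We do not know whether polynomial time is attainable with recall. Degrees that persist over time would make the epidemic state multidimensional and would require new Lyapunov functions. Durable vaccination and forward-looking players also remain open.
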